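\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{setting}{Setting}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\<{\langle}
\def\>{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\htheta}{\hat\theta}
\DeclareMathOperator*{\plim}{p-lim}
\DeclareMathOperator*{\pliminf}{p-liminf}

\title{The Best First Order Estimator of a Rank-One Matrix:\\
A Proof via Change of Measure}
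\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector $\theta\in\R^n$ with i.i.d.\ entries is to be estimated from $X=\theta\theta^{\sT}/n+W$, where $W$ is a Wigner matrix, using a fixed number of products of $X$ with a vector. Montanari and Wu \cite{MW22}, following \cite{CMW20}, showed that no first order method has smaller asymptotic error than Bayes approximate message passing (AMP). Their proof converts the method into an AMP algorithm and then invokes several state evolution theorems.

We give a short proof that needs neither the conversion nor those theorems. With Gaussian noise, each product is one observation of $\theta$ through a Gaussian channel. Fixing the gains of these channels costs a factor $e^{\delta n}$ in probability, with $\delta$ arbitrarily small. With fixed gains, beating the Bayes risk has probability at most $e^{-cn}$. This proves the lower bound for arbitrary measurable algorithms. A direct Lindeberg argument then covers all the noise distributions of \cite{MW22}. We also prove that the bound is attained.
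\end{abstract}

\section{Introduction}

This note is about estimating $\theta\in\R^n$ from a symmetric matrix $X=\frac1n\theta\theta^{\sT}+W$, where $W$ is noise. The algorithm may multiply $X$ by a vector $t$ times. Between two products, it may apply nonlinear maps to the vectors it has already computed. Such algorithms are the general first order methods (GFOMs) of Celentano, Montanari and Wu \cite{CMW20}. Power iteration, gradient descent and approximate message passing (AMP) are examples. The basic question about them is the following.
\begin{center}
\emph{How small can the estimation error be after $t$ products?}
\end{center}
The answer is the error of Bayes AMP, which is given by a scalar recursion. The first proof \cite{CMW20} assumed Gaussian noise and went through belief propagation on a tree. Montanari and Wu \cite[Theorem 1]{MW22} removed the tree, and allowed non-separable nonlinearities or non-Gaussian noise. Their proof, the simplest we know of, has three steps.
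\begin{enumerate}
\item[$(I)$] \emph{Reduction to AMP.} A change of variables inserts Onsager corrections into the given GFOM.
\item[$(II)$] \emph{State evolution and orthogonalization.} The limiting law of the iterates is obtained from \cite{BMN20}, \cite{CL21} or \cite{BLM15}, depending on the setting. A second change of variables whitens the limiting noise.
\item[$(III)$] \emph{Optimization.} The signal-to-noise ratio in the limit is maximized over the nonlinearities.
\end{enumerate}
Most of the work lies in the three theorems quoted in step $(II)$, each of which has a long proof of its own.

A lower bound does not require knowing the limiting law of the iterates. We argue instead as follows.
\begin{enumerate}
\item[$(I')$] \emph{Gaussian channel.} With Gaussian noise, everything the algorithm sees can be generated exactly from vectors $y_s=\alpha_s\theta+z_s$. Here the $z_s$ are standard Gaussian, and the gain $\alpha_s$ is the overlap of $\theta$ with the $s$-th orthonormalized query.
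\item[$(II')$] \emph{Change of measure.} If the gains were constants, any estimator would beat the Bayes risk of this channel only with exponentially small probability. There are finitely many gains, so a union bound over a net extends the conclusion to the actual, random gains.
\item[$(III')$] \emph{Other noise distributions.} These are compared with the Gaussian one by a perturbation bound and by replacing the entries of $W$ one at a time.
\end{enumerate}
Beyond textbook probability, the only result we quote is the Bai--Yin theorem on the norm of a Wigner matrix, which \cite{MW22} also uses. The argument gives somewhat more than was asked of it.
\begin{itemize}
\item For noise from the Gaussian orthogonal ensemble (GOE), the nonlinearities need only be measurable, and the prior needs only a second moment.
\item For non-separable nonlinearities, \cite{MW22} assumes that a list of normalized inner products converge. We do not need this assumption.
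\end{itemize}

Several ingredients come from earlier work. Step $(I')$ is the Gaussian conditioning technique of \cite{Bol14,BM11}; see \cite{Ree25} for a recent formulation as a coupling. The closest precedent for step $(II')$ is the query lower bound of Simchowitz, El Alaoui and Recht \cite{SER18}. They orthonormalize the queries, count the output as a further query, and control the overlaps inductively through truncated likelihood ratios. For a spike uniform on the sphere, they show that the overlap grows at most geometrically. We keep their framework. What we add is the comparison with fixed gains and the exponential bound for that case, which together give the exact recursion for every prior. The inequality we obtain is the counterpart, for the actual random overlaps, of \cite[Lemma 4.5]{MW22}. The algorithm that attains it is the orthogonal AMP of that paper.

Universality statements like step $(III')$ are known \cite{BLM15,CL21,GY22,Han24}. We include a short proof of the case we need. It combines Lindeberg's method \cite{Cha06} with leave-one-out bounds, as does \cite{Han24}. It works with a class of vectors closed under back-propagation, as in the tensor programs of \cite{GY22}. A separate line of work \cite{MW25,Li26,FJSW26} compares low-degree polynomials with the fixed point of Bayes AMP, rather than with its error at time $t$.

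Section \ref{sec:setting} describes the model and states the theorem. Section \ref{sec:proof} proves it for GOE noise, and Appendix \ref{app:goe} reduces all other cases to that one. The companion result on generalized linear models, \cite[Theorem 3]{MW22}, is not treated here.

\section{Rank-one matrix estimation}\label{sec:setting}

Let $(\theta_i,u_i)_{i\le n}$ be i.i.d.\ copies of a pair of real random variables $(\Theta,U)$, whose law $\mu_{\Theta,U}$ does not depend on $n$. We are given the side information $u\in\R^n$ and the matrix
\begin{equation*}
X=\frac1n\theta\theta^{\sT}+W .
\end{equation*}
The noise $W$ is symmetric and independent of $(\theta,u)$. Its entries $(W_{ij})_{i\le j}$ are independent and centered, with $\E W_{ij}^2=1/n$ for $i<j$. We say that $W$ is GOE if all entries are Gaussian and $\E W_{ii}^2=2/n$.

We write $\|\cdot\|$ for the Euclidean norm, $x_{\le s}=(x_1,\dots,x_s)$ and $x_{<s}=x_{\le s-1}$. `With high probability' means with probability tending to one as $n\to\infty$. The number of iterations $t$ is fixed.

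\subsection{First order methods}

A GFOM with $t$ iterations computes
\begin{equation}\label{eq:gfom}
u^{s+1}=XF_s(u^{\le s};u)+G_s(u^{\le s};u)\quad(0\le s<t),\qquad \htheta^t=F_*(u^{\le t};u),
\end{equation}
where the nonlinearities $F_s,G_s,F_*$ are deterministic maps with values in $\R^n$. Its error is
\begin{equation*}
\cE(W):=\frac1n\|\htheta^t-\theta\|^2 .
\end{equation*}
The next two settings are those of \cite{MW22}, with the convergence assumptions dropped from the first.

\begin{setting}\label{set:1}
The law $\mu_{\Theta,U}$ is sub-Gaussian. The off-diagonal entries of $W$ are Gaussian, and $\E W_{ii}^2\le C/n$. The nonlinearities are uniformly Lipschitz: each satisfies $\|F(x)-F(x')\|\le L\|x-x'\|$ and $\|F(0)\|\le L\sqrt n$, with $L$ independent of $n$.
\end{setting}

\begin{setting}\label{set:2}
The law $\mu_{\Theta,U}$ is sub-Gaussian. The variables $(\sqrt n\,W_{ij})_{i<j}$ have a common law, independent of $n$, with finite fourth moment, and $\E W_{ii}^4\le C/n^2$. The nonlinearities are separable: each applies one function, independent of $n$, to every row of its input. Moreover, one of the following holds.
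\begin{enumerate}
\item[$(a)$] These functions are Lipschitz.
\item[$(b)$] These functions are polynomials, and $\E e^{\lambda W_{ij}}\le e^{C\lambda^2/n}$ for all $i,j,\lambda$.
\end{enumerate}
\end{setting}

The terms $G_s$ can be absorbed. Indeed, by induction, $u^s$ is a function of $u$ and of the first $s$ products computed in \eqref{eq:gfom}. Calling these products $v^1,\dots,v^t$, we can write the algorithm as
\begin{equation}\label{eq:query}
p_s=f_s(v^{<s};u)\quad(s\le t+1),\qquad v^s=Xp_s\quad(s\le t),\qquad \htheta^t=p_{t+1}.
\end{equation}
The $f_s$ are built from the original nonlinearities by sums and compositions, so they satisfy the same assumptions. We call $p_1,\dots,p_{t+1}$ the \emph{queries}.

\subsection{Main result}

Let $Z\sim\normal(0,1)$ be independent of $(\Theta,U)$. For $\gamma\ge0$, set
\begin{equation*}
\mmse(\gamma):=\E\big[(\Theta-\E[\Theta\mid\gamma\Theta+Z,U])^2\big],
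\end{equation*}
and define $\gamma_s\ge 0$ by
\begin{equation}\label{eq:gamma}
\gamma_0=0,\qquad \gamma_{s+1}^2=\E[\Theta^2]-\mmse(\gamma_s).
\end{equation}
The notation $\pliminf_n\zeta_n\ge m$ means that $\P(\zeta_n\le m-\eps)\to0$ for every $\eps>0$.

\begin{theorem}[{\cite[Theorem 1]{MW22}}]\label{thm:main}
Let $t\ge0$. Under Setting \ref{set:1} or Setting \ref{set:2}, every GFOM with $t$ iterations satisfies
\begin{equation}\label{eq:main}
\pliminf_{n\to\infty}\frac1n\|\htheta^t-\theta\|^2\ge\mmse(\gamma_t).
\end{equation}
For each prior and noise allowed in these settings, there is a GFOM whose error converges in probability to $\mmse(\gamma_t)$. Its nonlinearities are Lipschitz functions applied row by row, which may depend on $n$. They can be chosen independent of $n$ if an arbitrarily small excess error is accepted, or if the posterior mean $\E[\Theta\mid\gamma\Theta+Z=y,U=u]$ is Lipschitz in $(y,u)$ for each $\gamma$.
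\end{theorem}

\begin{remark}
The wording differs from \cite{MW22} in two places, and both changes are necessary.

First, \cite{MW22} writes a limit in probability in \eqref{eq:main}. The limit does exist in Setting \ref{set:2}, see Remark \ref{rem:limit}. In Setting \ref{set:1} it may not, even under the convergence assumptions made there. Take $\theta=\mathbf 1$, let $\Pi$ project orthogonally to $\mathbf 1$, and set $u^1=X\mathbf 1$, $u^2=(-1)^nX\Pi u^1$, $\htheta^2=(I-\Pi)u^2$. Then $\htheta^2=(-1)^nn^{-1}\|\Pi W\mathbf 1\|^2\,\mathbf 1$, and the error oscillates between $0$ and $4$.

Second, exact equality cannot always be reached with a Lipschitz constant independent of $n$. (For attainment, \cite{MW22} refers to \cite{CMW20}, which allows an excess error $\eps$.) Take $t=0$, $U\sim\normal(0,1)$ and $\Theta=\operatorname{sign}(U)$, so that $\mmse(0)=0$. Suppose an $L$-Lipschitz estimator had vanishing error. Applying it to two $\rho$-correlated copies of $u$ would give $\frac4\pi\arccos\rho\le2L^2(1-\rho)$, which is false for $\rho$ close to $1$.
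\end{remark}

The lower bound is deduced from the following statement, which requires no regularity.

\begin{theorem}\label{thm:goe}
If $W$ is GOE and $\E[\Theta^2]<\infty$, then \eqref{eq:main} holds for every algorithm \eqref{eq:query} with measurable $f_s$. The dependence of the $f_s$ on $n$ is arbitrary.
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Appendix \ref{app:goe} shows that it is enough to consider GOE noise. In this section, therefore, $W$ is GOE and $n>t$. Sections \ref{sec:channel}--\ref{sec:change} prove Theorem \ref{thm:goe}, and Section \ref{sec:attain} proves that the bound is attained.

\subsection{Any first order method can be reduced to a Gaussian channel}\label{sec:channel}

Let $q_1,\dots,q_{t+1}$ be the orthonormal vectors obtained from $p_1,\dots,p_{t+1}$ by the Gram--Schmidt procedure. If $p_s$ lies in the span of $q_{<s}$, use in its place the first coordinate vector that does not. Since $Xp_s=\sum_{k\le s}\<p_s,q_k\>Xq_k$, the vector $q_s$ is a measurable function of $(u,Xq_1,\dots,Xq_{s-1})$. Define the \emph{gains}
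\begin{equation*}
\alpha_s:=\<q_s,\theta\>/\sqrt n .
\end{equation*}
The output $\htheta^t$ lies in the span of $q_{\le t+1}$, and so
\begin{equation}\label{eq:pyth}
\frac1n\|\htheta^t-\theta\|^2\ge\frac1n\|\theta\|^2-\|\alpha_{\le t+1}\|^2 .
\end{equation}
Our task is therefore to bound the gains.

\begin{lemma}\label{lem:channel}
On an enlarged probability space there exist $z_1,\dots,z_t\sim\normal(0,I_n)$ and $\xi_1,\dots,\xi_t\sim\normal(0,1)$, independent of each other and of $(\theta,u)$, such that, with $y_s:=\alpha_s\theta+z_s$,
\begin{equation}\label{eq:channel}
\sqrt n\,Xq_s=y_s+\xi_sq_s+\sum_{k<s}\big(\<y_k,q_s\>-\<y_s,q_k\>\big)q_k,\qquad s\le t.
\end{equation}
In particular, $q_{s+1}$ is a measurable function of $(u,\xi_{\le s},y_{\le s})$.
\end{lemma}

\begin{proof}
Let $P_s$ project orthogonally to $q_{<s}$, and let $\cF_s=\sigma(\theta,u,z_{<s},\xi_{<s})$. We construct the pairs $(z_s,\xi_s)$ in order. The induction hypothesis is that \eqref{eq:channel} holds before time $s$, and that given $\cF_s$ the matrix $P_sWP_s$ is GOE on the range of $P_s$ (still with variances $1/n$ and $2/n$). This is true for $s=1$.

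The vectors $q_{\le s}$ are $\cF_s$-measurable. Condition on $\cF_s$, and write $P_sWP_s$ in an orthonormal basis of the range of $P_s$ that begins with $q_s$. By orthogonal invariance of the GOE, its first column satisfies
\begin{equation*}
\sqrt n\,P_sWq_s\sim\normal(0,P_s+q_sq_s^{\sT}).
\end{equation*}
This column is independent of the remaining block $P_{s+1}WP_{s+1}$, which is again GOE.

For a standard Gaussian pair $(z,\xi)$, the vector $P_sz+\xi q_s$ has the law just displayed. Using fresh randomness, draw $(z_s,\xi_s)$ from the conditional law of $(z,\xi)$ given $P_sz+\xi q_s=\sqrt n\,P_sWq_s$. Given $\cF_s$, this pair is standard Gaussian and independent of the remaining block. Hence that block is GOE given $\cF_{s+1}$. Adding the spike, we get
\begin{equation*}
\sqrt n\,P_sXq_s=P_sy_s+\xi_sq_s .
\end{equation*}
For $k<s$, the symmetry of $X$ and \eqref{eq:channel} at time $k$ give $\<q_k,\sqrt nXq_s\>=\<\sqrt nXq_k,q_s\>=\<y_k,q_s\>$. These two identities together are \eqref{eq:channel} at time $s$.
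\end{proof}

\subsection{With fixed gains, beating the Bayes risk is exponentially unlikely}

For a deterministic $a\in\R^s$, let $\P_a$ be the law of $(\theta,u,\xi_{\le s},y_{\le s})$ when $y_k=a_k\theta+z_k$ for all $k\le s$. The variables $\theta,u,\xi_k,z_k$ keep the joint law they have in Lemma \ref{lem:channel}. The next lemma is a strong converse, in the sense of information theory.

\begin{lemma}\label{lem:converse}
Let $\gamma\ge0$ and $m<\mmse(\gamma)$. There is $c>0$ such that, for all $n$, all $a$ with $\|a\|\le\gamma$, and all measurable estimators $\htheta=\htheta(u,\xi_{\le s},y_{\le s})$,
\begin{equation*}
\P_a\big(\|\htheta-\theta\|^2\le nm\big)\le e^{-cn}.
\end{equation*}
\end{lemma}

\begin{proof}
The data can be generated from $u$, a single observation $y=\gamma\theta+z$ with $z\sim\normal(0,I_n)$, and independent noise. This is clear if $\gamma=0$. Otherwise set $y_k=(a_k/\gamma)y+z'_k$, where the rows $(z'_{1,i},\dots,z'_{s,i})$ are i.i.d.\ $\normal(0,I_s-aa^{\sT}/\gamma^2)$. So we may assume that $\htheta$ is a function of $(y,u,\omega)$, with $\omega$ independent of $(\theta,y,u)$.

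Fix an integer $r$ with $(r-1)\,\mmse(\gamma)>rm$. Given $(y,u,\omega)$, draw $\theta^1,\dots,\theta^r$ independently from the posterior of $\theta$. Let $\bar\theta$ be their average, and let $S_i=\sum_{l\le r}(\theta_i^l-\bar\theta_i)^2$. The posterior is a product measure whose $i$-th factor depends only on $(y_i,u_i)$. Hence the $S_i$ are i.i.d., nonnegative, and have mean $(r-1)\,\mmse(\gamma)$. Also $\sum_l\|\htheta-\theta^l\|^2\ge\sum_iS_i$, whatever the value of $\htheta$. By Jensen's inequality,
\begin{equation*}
\P\big(\|\htheta-\theta\|^2\le nm\big)^r
\le\P\big(\|\htheta-\theta^l\|^2\le nm\text{ for all }l\le r\big)
\le\P\Big(\sum_{i\le n}S_i\le nrm\Big)
\le\big(\E e^{\lambda(rm-S_1)}\big)^n
\end{equation*}
for every $\lambda>0$. Since $\E S_1>rm$, the last expectation is less than $1$ for small $\lambda$. It does not depend on $n$, $a$ or $\htheta$.
\end{proof}

\subsection{Adaptive gains can be replaced by fixed gains}\label{sec:change}

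\begin{lemma}\label{lem:gains}
For every $0\le s\le t+1$ and $\eps>0$, we have $\|\alpha_{\le s}\|\le\gamma_s+\eps$ with high probability.
\end{lemma}

\begin{proof}
The case $s=0$ is trivial. Assume the claim for some $s\le t$. Fix $m<\mmse(\gamma_s)$, and let $c$ be given by Lemma \ref{lem:converse} with $\gamma=\gamma_s$. Set $R^2=\E[\Theta^2]+2$, and take any $\delta\in(0,1)$ with $4sR^2\delta<c$. Let $\cN$ be a finite $\delta$-net, independent of $n$, contained in the compact set
\begin{equation*}
\big\{a\in\R^{s+1}:\ \|a_{\le s}\|\le\gamma_s,\ |a_{s+1}|\le R\big\}.
\end{equation*}
For $a\in\cN$, define $\htheta_a=\sqrt n\sum_{k\le s+1}a_kq_k$ and the events
\begin{align*}
A_a&=\big\{\|\htheta_a-\theta\|^2\le nm\big\},\\
B_a&=\big\{\|\alpha_{\le s+1}-a\|\le2\delta,\ \ \|\theta\|\le R\sqrt n,\ \ \|y_k-\alpha_k\theta\|\le R\sqrt n\text{ for all }k\le s\big\}.
\end{align*}
By Lemma \ref{lem:channel}, $\htheta_a$ is a function of $(u,\xi_{\le s},y_{\le s})$, and both events are determined by $(\theta,u,\xi_{\le s},y_{\le s})$. Some $B_a$ occurs with high probability. This follows from the induction hypothesis, the law of large numbers, and $|\alpha_{s+1}|\le\|\theta\|/\sqrt n$.

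Let $\phi$ be the standard Gaussian density on $\R^n$. The gain $\alpha_k$ is a function of $(\theta,u,\xi_{<k},y_{<k})$. Therefore, given $(\theta,u,\xi_{\le s})$, the density of $y_{\le s}$ is $\prod_k\phi(y_k-\alpha_k\theta)$ under the true law $\P$. Under $\P_{a_{\le s}}$ it is $\prod_k\phi(y_k-a_k\theta)$. On $B_a$, writing $z_k=y_k-\alpha_k\theta$, we have
\begin{equation*}
\log\frac{\mathrm d\P}{\mathrm d\P_{a_{\le s}}}
=\sum_{k\le s}\Big\{(\alpha_k-a_k)\<z_k,\theta\>+\frac12(\alpha_k-a_k)^2\|\theta\|^2\Big\}\le4sR^2\delta n .
\end{equation*}
Lemma \ref{lem:converse} now gives
\begin{equation*}
\sum_{a\in\cN}\P(A_a\cap B_a)\le e^{4sR^2\delta n}\sum_{a\in\cN}\P_{a_{\le s}}(A_a)\le|\cN|\,e^{(4sR^2\delta-c)n}\longrightarrow0 .
\end{equation*}
With high probability, then, there is an $a\in\cN$ for which $B_a$ occurs and $A_a$ does not. For this $a$,
\begin{equation*}
m<\frac1n\|\htheta_a-\theta\|^2=\frac1n\|\theta\|^2-\|\alpha_{\le s+1}\|^2+\|\alpha_{\le s+1}-a\|^2 .
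\end{equation*}
It follows that $\|\alpha_{\le s+1}\|^2\le\E[\Theta^2]-m+5\delta^2$ with high probability. Let $\delta\downarrow0$ and then $m\uparrow\mmse(\gamma_s)$. By \eqref{eq:gamma}, the right-hand side tends to $\gamma_{s+1}^2$.
\end{proof}

Since $\E[\Theta^2]-\gamma_{t+1}^2=\mmse(\gamma_t)$, Theorem \ref{thm:goe} follows from \eqref{eq:pyth} and the case $s=t+1$ of Lemma \ref{lem:gains}.

\subsection{An optimal algorithm}\label{sec:attain}

We now assume that $\mu_{\Theta,U}$ is sub-Gaussian. To attain the bound, we subtract the sum in \eqref{eq:channel} and so recover the channel outputs. This gives the orthogonal AMP algorithm of \cite{MW22}.

Let $Z_1,Z_2,\dots$ be i.i.d.\ $\normal(0,1)$, independent of $(\Theta,U)$. Given functions $g_s:\R^s\to\R$, all Lipschitz or all polynomial, define recursively
\begin{equation*}
Q_s=g_s(Y_{<s};U),\qquad a_s=\E[\Theta Q_s],\qquad Y_s=a_s\Theta+Z_s .
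\end{equation*}
Consider the GFOM
\begin{equation}\label{eq:oamp}
p_s=g_s(x^{<s};u),\qquad x^s=Xp_s-\sum_{k<s}\E[Z_kQ_s]\,p_k ,
\end{equation}
with $g_s$ applied row by row. Let $z_s$ be the vectors that Lemma \ref{lem:channel} provides for this algorithm, and put $y_s^*=a_s\theta+z_s$. The rows of $(\theta,u,z_{\le t},y^*_{\le t})$ are i.i.d.\ copies of $(\Theta,U,Z_{\le t},Y_{\le t})$. Write $x\approx x'$ if $\|x-x'\|=O_P(n^{\kappa})$ for every $\kappa>0$.

\begin{lemma}\label{lem:oamp}
If $Q_1,\dots,Q_t$ are orthonormal in $L^2$, then $x^s\approx y_s^*$ for all $s\le t$.
\end{lemma}

\begin{proof}
Multiplication by $X$ preserves $\approx$, because $\|X\|_{\op}=O_P(1)$. Lipschitz functions preserve it too. So do polynomials, when their arguments have sup norm $O_P(n^\kappa)$ for every $\kappa>0$. This holds for vectors of i.i.d.\ entries with all moments finite, and for vectors $\approx$ to them.

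Assume the claim before time $s$. Then $p_k\approx g_k(y^*_{<k};u)$ for $k\le s$. By Chebyshev's inequality, the Gram matrix of $p_{\le s}/\sqrt n$ is $I_s+O_P(n^{\kappa-1/2})$. The Gram--Schmidt coefficients are smooth functions of this matrix near $I_s$, so $\sqrt n\,q_k\approx p_k$ for $k\le s$. Chebyshev's inequality then also gives
\begin{equation*}
\alpha_s=a_s+O_P(n^{\kappa-1/2}),\qquad \<z_k,q_s\>/\sqrt n=\E[Z_kQ_s]+O_P(n^{\kappa-1/2})\quad(k<s).
\end{equation*}
In \eqref{eq:channel}, the coefficient of $q_k$ equals $\<z_k,q_s\>-\<z_s,q_k\>$, because the terms in $\theta$ cancel. The variables $\xi_s$ and $\<z_s,q_k\>$ are $\normal(0,1)$. Therefore
\begin{equation*}
Xp_s\approx\sqrt n\,Xq_s\approx y_s^*+\sum_{k<s}\E[Z_kQ_s]\,p_k. \qedhere
\end{equation*}
\end{proof}

It remains to choose the $g_s$. Fix $\eps>0$, and suppose that $g_{\le s}$ have been chosen, where $0\le s\le t$. If $a_{\le s}\ne0$, then $\<a_{\le s},Y_{\le s}\>/\|a_{\le s}\|$ equals $\|a_{\le s}\|\Theta$ plus independent standard Gaussian noise. Lipschitz functions are dense in $L^2$, so in all cases there is a Lipschitz $\eta_s$ with
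\begin{equation}\label{eq:eta}
\E\big[(\Theta-\eta_s(Y_{\le s};U))^2\big]\le\mmse(\|a_{\le s}\|)+\eps .
\end{equation}
Obtain $Q_{s+1}$ by orthonormalizing $\eta_s(Y_{\le s};U)$ against $Q_{\le s}$. If it already lies in their span, use instead any Lipschitz function of $(Y_{\le s},U)$ that does not. Either way, $g_{s+1}$ is Lipschitz and $\eta_s(Y_{\le s};U)$ lies in the span of $Q_{\le s+1}$. The projection of $\Theta$ on this span has squared norm $\|a_{\le s+1}\|^2$, and hence
\begin{equation}\label{eq:lowgain}
\|a_{\le s+1}\|^2\ge\E[\Theta^2]-\mmse(\|a_{\le s}\|)-\eps .
\end{equation}

The function $\mmse$ is nonincreasing, since adding noise cannot lower the Bayes risk. It is upper semicontinuous, since it is the infimum of the risks of bounded continuous estimators, and each such risk is continuous in $\gamma$. Induction in \eqref{eq:lowgain} therefore gives
\begin{equation*}
\liminf_{\eps\to0}\|a_{\le s}\|\ge\gamma_s,\qquad \limsup_{\eps\to0}\mmse(\|a_{\le s}\|)\le\mmse(\gamma_s)\qquad(s\le t).
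\end{equation*}
Run \eqref{eq:oamp} and output $\eta_t(x^{\le t};u)$. By Lemma \ref{lem:oamp} and the law of large numbers, the error converges in probability to the left-hand side of \eqref{eq:eta} with $s=t$. By Lemma \ref{lem:universal} below, it has the same limit for every noise allowed in Settings \ref{set:1} and \ref{set:2}.

This limit is at least $\mmse(\gamma_t)$ by Theorem \ref{thm:goe}, so it tends to $\mmse(\gamma_t)$ as $\eps\to0$. If the posterior means are Lipschitz, we can take $\eps=0$. In general, letting $\eps=\eps_n$ tend to $0$ slowly enough gives a GFOM whose error converges to $\mmse(\gamma_t)$. Together with Theorem \ref{thm:goe} and Lemma \ref{lem:universal}, this proves Theorem \ref{thm:main}.

\begin{remark}\label{rem:limit}
The same construction shows that the error of any algorithm \eqref{eq:query} converges in Setting \ref{set:2}. Suppose that $v^k\approx h_k(y^*_{\le k};u)$ for $k\le s$, with $h_k$ Lipschitz in case $(a)$ and polynomial in case $(b)$. Define $Q_{s+1}$ as above from $\eta_s=f_{s+1}(h_1,\dots,h_s;\,\cdot\,)$, using functions of the same type. The next query of \eqref{eq:query} is then $\approx$ to a fixed linear combination of the first $s+1$ queries of \eqref{eq:oamp}. By \eqref{eq:oamp} and Lemma \ref{lem:oamp}, $v^{s+1}\approx h_{s+1}(y^*_{\le s+1};u)$ for some $h_{s+1}$ of the same type. In the end $\htheta^t\approx\eta_t(y^*_{\le t};u)$, and the law of large numbers and Lemma \ref{lem:universal} apply.
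\end{remark}

\appendix

\section{Reduction to GOE matrices}\label{app:goe}

Let $W^{\mathrm G}$ be a GOE matrix independent of $(\theta,u)$.

\begin{lemma}\label{lem:universal}
Under Setting \ref{set:1} or Setting \ref{set:2}, for every smooth compactly supported $\chi:\R\to\R$,
\begin{equation}\label{eq:universal}
\E\chi(\cE(W))-\E\chi(\cE(W^{\mathrm G}))\longrightarrow0 .
\end{equation}
\end{lemma}

Since $\cE\ge0$, taking bump functions for $\chi$ shows that the bound \eqref{eq:main} passes from $W^{\mathrm G}$ to $W$. So does convergence of the error to a constant.

The proof uses two classical facts.
\begin{itemize}
\item \emph{Marcinkiewicz--Zygmund inequality.} For $p\ge2$ and independent centered $\zeta_j$, we have $\|\sum_j\zeta_j\|_{L^p}^2\le K_p\sum_j\|\zeta_j\|_{L^p}^2$, where $K_p$ depends only on $p$.
\item \emph{Bai--Yin theorem} \cite{BY88}. Let $A$ be an $n\times n$ symmetric matrix with zero diagonal. Suppose its entries above the diagonal are i.i.d., with a fixed centered law of variance $\sigma^2$ and finite fourth moment. Then $\|A\|_{\op}/\sqrt n\to2\sigma$ in probability.
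\end{itemize}

\subsection{Smooth separable nonlinearities}

Call a function $f:\R^k\to\R$ \emph{tame} if it is smooth, and it and each of its partial derivatives are bounded by a polynomial. Call a vector $b=b(W,\theta,u)\in\R^n$ \emph{tame} if it is obtained from $\theta$ and $u$ by a finite sequence, independent of $n$, of the operations
\begin{equation*}
b\mapsto Xb,\qquad (b_1,\dots,b_k)\mapsto f(b_1,\dots,b_k)\quad\text{with $f$ tame and applied row by row.}
\end{equation*}

Fix constants $(C_p)_{p\ge1}$. Let $\cW$ be the class of symmetric random matrices, independent of $(\theta,u)$, whose entries on and above the diagonal are independent and centered, with $\|W_{ij}\|_{L^p}\le C_p/\sqrt n$ for all $p$. Let $W^{(i)}$ be $W$ with row and column $i$ set to zero, and let $b^{(i)}=b(W^{(i)},\theta,u)$. If $W\in\cW$, then $W^{(i)}\in\cW$. Let $\partial=\partial_{ij}$ be the derivative with respect to $W_{ij}=W_{ji}$. The matrix $E=\partial X$ has ones at $(i,j)$ and $(j,i)$ and zeros elsewhere.

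We use a moment version of the notation of \cite{EKY13}. Write $\zeta\prec1$ if $\|\zeta\|_{L^p}=O(n^\kappa)$ for all $p\ge1$ and $\kappa>0$, uniformly in $W\in\cW$ and in the indices $i,j$. This property is preserved by sums and products. It is also preserved by a maximum over $i\le n$, which costs a factor $n^{1/p}$ in $L^p$. In particular, $\|\theta\|_\infty\prec1$ and $\|u\|_\infty\prec1$.

We also have $\|W\|_{\op}\prec1$, and hence $\|X\|_{\op}\prec1$, by Wigner's bound $\E\operatorname{tr}W^{2k}=O(n)$ for each $k$. To recall why it holds, a closed walk contributes to the trace only if it uses each of its edges at least twice. It then visits at most $k+1$ vertices and contributes $O(n^{-k})$.

\begin{lemma}\label{lem:tame}
Let $b$ be a tame vector.
\begin{enumerate}
\item[$(i)$] Each of $\|b\|_\infty$, $\|b-b^{(i)}\|$, $\|\partial b\|$ and $\|\partial^2b\|$ is $\prec1$.
\item[$(ii)$] For every tame vector $a$, the quantity $\<a,\partial b\>$ is a finite sum of terms $\<a',Ea''\>$. Here $a',a''$ are tame vectors, and the list of terms does not depend on $n,i,j$.
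\end{enumerate}
\end{lemma}

\begin{proof}
Both claims hold for $\theta$ and $u$. We check that each operation preserves them. Below, $\odot$ is the entrywise product.

Let $c=f(b_1,\dots,b_k)$. Consider the smallest centered cube in $\R^k$ that contains all rows of $(b_1,\dots,b_k)$ and of $(b^{(i)}_1,\dots,b_k^{(i)})$. Its side is $\prec1$, because $W^{(i)}\in\cW$. Hence the suprema over this cube of $f$ and of its first two derivatives are $\prec1$. Claim $(i)$ follows from the mean value theorem, the chain rule, and $\|x\odot x'\|\le\|x\|\|x'\|$. For $(ii)$, let $f'_l$ be the $l$-th partial derivative of $f$. Then
\begin{equation*}
\<a,\partial c\>=\sum_{l\le k}\<a\odot f'_l(b_1,\dots,b_k),\,\partial b_l\>,
\end{equation*}
and the first vector in each inner product is tame.

Now let $c=Xb$. We have
\begin{equation*}
\partial c=Eb+X\partial b,\qquad \partial^2c=2E\partial b+X\partial^2b,\qquad \<a,\partial c\>=\<a,Eb\>+\<Xa,\partial b\>.
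\end{equation*}
Since $\|Ex\|\le2\|x\|_\infty$ and $Xa$ is tame, this gives the derivative bounds and $(ii)$. Let $w_i$ be the $i$-th row of $W$. It is independent of $b^{(i)}$, and $\|b^{(i)}\|_\infty\prec1$. The Marcinkiewicz--Zygmund inequality, applied given $b^{(i)}$, shows that $\<w_i,b^{(i)}\>\prec1$. The two remaining bounds follow from
\begin{align*}
|c_i|&\le\|\theta\|_\infty^2\|b\|_\infty+|\<w_i,b^{(i)}\>|+\|W\|_{\op}\|b-b^{(i)}\|,\\
\|c-c^{(i)}\|&=\|X(b-b^{(i)})+(W-W^{(i)})b^{(i)}\|
\le\|X\|_{\op}\|b-b^{(i)}\|+|\<w_i,b^{(i)}\>|+\|W\|_{\op}\|b^{(i)}\|_\infty. \qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:lindeberg}
Suppose that the $f_s$ in \eqref{eq:query} are tame functions applied row by row, and that $W\in\cW$ has off-diagonal variances $1/n$. Then \eqref{eq:universal} holds.
\end{lemma}

\begin{proof}
Enlarge the $C_p$ so that $W^{\mathrm G}\in\cW$, and take $W^{\mathrm G}$ independent of $W$. The output $\htheta^t$ is tame, and $n\,\partial\cE=2\<\htheta^t-\theta,\partial\htheta^t\>$. By Lemma \ref{lem:tame}$(ii)$, this is a finite sum of products of two entries of tame vectors. Differentiating twice more and using Lemma \ref{lem:tame}$(i)$, we get $n\,\partial^k\cE\prec1$ for $k=1,2,3$. By the chain rule,
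\begin{equation}\label{eq:deriv}
n\,\partial^k\chi(\cE)\prec1,\qquad k=1,2,3.
\end{equation}

Replace the entries $(W_{ij})_{i\le j}$ by those of $W^{\mathrm G}$, one at a time. At a given step, let $h(x)$ be the value of $\chi(\cE)$ when the current entry is set to $x$. Let $\zeta$ be either $W_{ij}$ or $W_{ij}^{\mathrm G}$, both of which are independent of the function $h$. For $i<j$, Taylor's formula gives
\begin{equation*}
h(\zeta)=h(0)+h'(0)\zeta+\frac12h''(0)\zeta^2+\frac{\zeta^3}2\int_0^1(1-\tau)^2h'''(\tau\zeta)\,\mathrm d\tau .
\end{equation*}
The first three terms have the same expectation for both choices of $\zeta$. For each $\tau$, the matrix with current entry $\tau\zeta$ belongs to $\cW$. By \eqref{eq:deriv} and Cauchy--Schwarz, the last term therefore has expectation $O(n^{-5/2+\kappa})$. For $i=j$, the same reasoning applied to $h(\zeta)-h(0)=\zeta\int_0^1h'(\tau\zeta)\,\mathrm d\tau$ gives $O(n^{-3/2+\kappa})$. Summing over all entries, the total change is $O(n^{-1/2+\kappa})$.
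\end{proof}

\subsection{Proof of Lemma \ref{lem:universal}}

Setting \ref{set:2}$(b)$ is covered by Lemma \ref{lem:lindeberg}. For the other two cases we use a perturbation bound, as in \cite[Appendix D]{MW22}.

Let $f_s$ and $\tilde f_s$ be uniformly Lipschitz with constant $L$, with $\sup_x\|f_s(x)-\tilde f_s(x)\|\le\eps\sqrt n$. Run \eqref{eq:query} with $(f,X)$ and with $(\tilde f,\tilde X)$, using the same $u$. Then
\begin{equation*}
v^s-\tilde v^s=X(p_s-\tilde p_s)+(X-\tilde X)\tilde p_s,\qquad \|p_s-\tilde p_s\|\le\eps\sqrt n+L\sum_{k<s}\|v^k-\tilde v^k\| .
\end{equation*}
Induction on $s$ gives, with $K$ depending only on $L$ and $t$,
\begin{equation}\label{eq:stable}
\begin{split}
\|p_{t+1}-\tilde p_{t+1}\|&\le K(1+\|X\|_{\op})^t\Big(\eps\sqrt n+\sum_{s\le t}\|(X-\tilde X)\tilde p_s\|\Big),\\
\|\tilde p_s\|&\le K(1+\|\tilde X\|_{\op})^t\big(\sqrt n+\|u\|\big).
\end{split}
\end{equation}
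The map $x\mapsto\chi(x^2)$ is bounded and Lipschitz. So if two outputs are within $\delta\sqrt n$ of each other with high probability, the corresponding values of $\E\chi(\cE)$ differ by $O(\delta)+o(1)$.

\paragraph{Setting \ref{set:1}.} Take $\tilde f=f$. Obtain $\tilde X$ by replacing the diagonal part $D$ of $W$ with an independent diagonal matrix $\tilde D$ of i.i.d.\ $\normal(0,2/n)$ entries. The noise in $\tilde X$ is then GOE. We have $\|\tilde D\|_{\op}=o_P(1)$ and $\E\|D\|_{\op}^2\le\sum_i\E W_{ii}^2\le C$. Hence $\|X\|_{\op}$, $\|\tilde X\|_{\op}$ and $\|\tilde p_s\|/\sqrt n$ are $O_P(1)$. Since $D$ is independent of $\tilde p_s$,
\begin{equation*}
\E\big[\|D\tilde p_s\|^2\,\big|\,\tilde p_s\big]\le C\|\tilde p_s\|^2/n .
\end{equation*}
Thus $\|(X-\tilde X)\tilde p_s\|=o_P(\sqrt n)$, and \eqref{eq:stable} implies \eqref{eq:universal}.

\paragraph{Setting \ref{set:2}$(a)$.} Fix $\eps\in(0,1)$. Convolving the function $f_s$ with a smooth compactly supported density gives a tame $\tilde f_s$ with the same Lipschitz constant and $|f_s-\tilde f_s|\le\eps$. By truncating, centering and rescaling, choose a bounded function $T$ such that $\tilde W_{ij}=T(\sqrt n\,W_{ij})/\sqrt n$ satisfies
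\begin{equation*}
\E\tilde W_{ij}=0,\qquad \E\tilde W_{ij}^2=1/n,\qquad \E(W_{ij}-\tilde W_{ij})^2\le\eps^2/n\qquad(i\ne j).
\end{equation*}
Set $\tilde W_{ii}=0$. The fourth moment bound gives $\max_i|W_{ii}|=o_P(1)$. By the Bai--Yin theorem, with high probability $\|W-\tilde W\|_{\op}\le3\eps$, and $W$, $\tilde W$, $W^{\mathrm G}$ all have operator norm at most $3$. Now change the nonlinearities and the noise in three steps:
\begin{equation*}
(f,W)\ \longrightarrow\ (\tilde f,\tilde W)\ \longrightarrow\ (\tilde f,W^{\mathrm G})\ \longrightarrow\ (f,W^{\mathrm G}).
\end{equation*}
By \eqref{eq:stable}, the first and last steps change $\E\chi(\cE)$ by at most $K'\eps+o(1)$, with $K'$ independent of $\eps$. By Lemma \ref{lem:lindeberg}, the middle step changes it by $o(1)$. Letting $\eps\to0$ proves \eqref{eq:universal}. \qed

\end{document}
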